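\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}
\usepackage{enumitem}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newcommand{\K}{\mathbb K}
\newcommand{\MM}[1]{\langle #1\rangle}
\newcommand{\Rel}{\operatorname{Rel}}

\title{A steeper lower bound for \texorpdfstring{$\langle 3,2,m\rangle$}{(3,2,m)} matrix multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the $\langle3,2,m\rangle$ matrix multiplication tensor has rank at least $(63m+3)/13$ over every field. The best previous bound was $(24m+2)/5$. We also prove that the Hopcroft--Kerr algorithms of lengths $35$ and $40$ for $m=7$ and $m=8$ are optimal over every field. Their bound $5m$ is not always optimal, however: over any field with at least four elements, we construct an algorithm of length $69$ for $m=14$. Our lower bound shows that $69$ is the exact rank over these fields.
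\end{abstract}

\section{Introduction}

Fix a field $\K$ and a positive integer $m$. The rank $R_{\K}(\MM{3,2,m})$ is the least $r$ for which there are linear forms $\alpha_i$ on $\K^{3\times2}$, linear forms $\beta_i$ on $\K^{2\times m}$, and matrices $C_i\in\K^{3\times m}$ with
\begin{equation}\label{eq:algorithm}
 AB=\sum_{i=1}^{r}\alpha_i(A)\beta_i(B)C_i
 \qquad\text{for all } A\in\K^{3\times2},\ B\in\K^{2\times m}.
\end{equation}
Such an identity is called a bilinear algorithm of length $r$.

\citet{hk} proved that $R_{\K}(\MM{3,2,m})\leq5m$ for every field and every $m\geq3$. The strongest lower bounds come from a method that \citet{shitov} introduced for $\MM{2,2,m}$. \citet{yang} extended it to obtain $R_{\K}(\MM{3,2,m})\geq24m/5$, and \citet{tpsr} made this inequality strict. The revised version of \citet[Theorem~1]{yang} gives
\begin{equation}\label{eq:yang}
 R_{\K}(\MM{3,2,m})\geq\frac{24m+2}{5}\qquad(m\geq3)
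\end{equation}
over every field. Thus the rank is known to equal $5m$ for $3\leq m\leq6$.

All three bounds have slope $24/5$. We increase the slope by keeping track of the summands of~\eqref{eq:algorithm} in which $\alpha_i$, viewed as a $3\times2$ matrix, has rank two.

\begin{restatable}{theorem}{mainthm}\label{thm:main}
For every field $\K$ and every integer $m\geq1$,
\[
 R_{\K}(\MM{3,2,m})\geq\frac{63m+3}{13}.
\]
In addition, $R_{\K}(\MM{3,2,8})\geq40$.
\end{restatable}

The gain over~\eqref{eq:yang} is $(3m-11)/65$. The slope cannot be raised all the way to $5$ over arbitrary fields, because the Hopcroft--Kerr bound can itself be improved. Improvements are known for other formats, such as $\MM{4,2,5}$ \citep{alphaevolve}, but we know of no earlier one for $\MM{3,2,m}$.

\begin{restatable}{theorem}{upperthm}\label{thm:upper}
If $\K$ has at least four elements, then $R_{\K}(\MM{3,2,14})\leq69$.
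\end{restatable}

For $m=7$ and $m=14$, the bound in Theorem~\ref{thm:main} equals $444/13>34$ and $885/13>68$. We therefore obtain three new exact ranks.

\begin{corollary}
Over every field $\K$,
\[
 R_{\K}(\MM{3,2,7})=35,\qquad R_{\K}(\MM{3,2,8})=40.
\]
If $\K$ has at least four elements, then also
\[
 R_{\K}(\MM{3,2,14})=69,\qquad
 \frac{63}{13}\leq\lim_{m\to\infty}\frac{R_{\K}(\MM{3,2,m})}{m}\leq\frac{69}{14}.
\]
\end{corollary}

Here the limit exists and equals the infimum, since the rank is subadditive in $m$. We do not determine its value. For $9\leq m\leq13$, our results leave the two possibilities $5m-1$ and $5m$ for the rank.

\paragraph{Notation.}
Matrix units are denoted by $E_{kl}$, and $e_1,e_2,e_3$ is the standard basis of $\K^3$. The \emph{rank} of a linear form $\alpha$ on $\K^{3\times2}$ is the rank of its coefficient matrix $(\alpha(E_{kl}))_{k,l}$. The \emph{support} of a vector is the set of positions of its nonzero coordinates.

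\section{Preliminary lemmas}

Given an algorithm~\eqref{eq:algorithm}, put $\beta(B)=(\beta_i(B))_{i=1}^r\in\K^r$, and define the diagonal matrices
\[
 S_k=\operatorname{diag}(\alpha_i(E_{k1})),\qquad
 Z_k=\operatorname{diag}(\alpha_i(E_{k2})),\qquad
 D_k(t)=S_k+tZ_k
\]
for $k\in\{1,2,3\}$ and $t\in\K$. Let $W:\K^r\to\K^{3\times m}$ be the map $W(z)=\sum_i z_iC_i$, and set
\[
 H=\ker W,\qquad
 \Gamma=\operatorname{span}\{C_i:\alpha_i\text{ has rank two}\}.
\]
Finally, for a matrix $V\in\K^{3\times m}$ with rows $v_1,v_2,v_3$, let
\[
 \Phi_t(V)=\sum_{k=1}^3D_k(t)\,\beta\!\begin{pmatrix}-tv_k\\v_k\end{pmatrix}\in\K^r.
\]

\begin{lemma}[Normalization]\label{lem:normalization}
Let $\K$ be infinite. Any algorithm in which all $\alpha_i$ are nonzero can be replaced by an algorithm of the same length with the following properties.
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item $S_1=I$.
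\item The $i$th diagonal entry of $N=Z_2-S_2Z_1$ is nonzero exactly when $\alpha_i$ has rank two.
\item If $0\neq v\in\K^{1\times m}$ and $y=\beta\binom0v$, then $y,S_2y,S_3y$ are linearly independent.
\item $\dim\Phi_t(\Gamma)\leq\dim\Phi_0(\Gamma)$ for every $t\in\K$.
\end{enumerate}
\end{lemma}

\begin{remark}
Properties \textup{(i)} and \textup{(iii)} come from the strong normalization of \citet[Lemma~6]{yang}. We give the whole argument, since all four properties must hold in the same coordinates.
\end{remark}

\begin{proof}
For $L\in\mathrm{GL}_3(\K)$ and $G\in\mathrm{GL}_2(\K)$, the forms $\alpha_i(LAG)$ and $\beta_i(G^{-1}B)$ and the matrices $L^{-1}C_i$ again satisfy~\eqref{eq:algorithm}. This substitution preserves the rank of each $\alpha_i$.

For a nonempty set $\Omega\subseteq\{1,\ldots,r\}$, consider the matrix
\[
 M_\Omega(t)=\bigl(\alpha_i(E_{k1}+tE_{k2})\bigr)_{i\in\Omega,\ 1\leq k\leq3}.
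\]
A matrix whose entries are polynomials in $t$ has its largest rank at all but finitely many $t$. Choose $\tau\in\K$ at which $\Phi_t|_\Gamma$ and all the matrices $M_\Omega(t)$ have their largest ranks. The substitution with $L=I$ and $G=\left(\begin{smallmatrix}1&\tau\\0&1\end{smallmatrix}\right)$ fixes $\Gamma$ and replaces $t$ by $t+\tau$ in $\Phi_t$ and $M_\Omega(t)$. We may therefore assume $\tau=0$, which gives (iv). Taking $\Omega=\{i\}$ shows that the coefficient matrix of $\alpha_i$ now has a nonzero first column.

Next take $G=I$, so that each coefficient matrix is multiplied on the left by $L^\top$. Its new $(1,1)$ entry is a nonzero polynomial in the entries of $L$. If $\alpha_i$ has rank two, so is the minor on its first two rows. Since $\K$ is infinite, some invertible $L$ makes all these values nonzero. This substitution replaces $M_\Omega(t)$ by $M_\Omega(t)L$, the space $\Gamma$ by $L^{-1}\Gamma$, and $\Phi_t(V)$ by $\Phi_t(LV)$. The ranks considered above are thus unchanged. They are also unchanged when $\alpha_i$ and $\beta_i$ are multiplied by reciprocal scalars, which we choose so that $\alpha_i(E_{11})=1$. This gives (i). It also gives (ii), because $N_{ii}$ is then the minor on the first two rows.

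For (iii), let $\Omega$ be the support of $y$. By~\eqref{eq:algorithm}, $W(D_k(1)y)=e_kv$, so the three vectors $D_k(1)y$ are independent. Hence $M_\Omega(1)$ has rank three. By maximality so does $M_\Omega(0)$, which means that the vectors $S_ky$ are independent.
\end{proof}

For the rest of this section, $\K$ is infinite and the algorithm satisfies (i)--(iv). Following the notation of \citet{tpsr}, let
\[
 J=\Bigl\{\beta\tbinom0v:v\in\K^{1\times m}\Bigr\},\qquad
 X:J\to\K^r,\quad X\beta\tbinom0v=\beta\tbinom v0.
\]
The map $v\mapsto\beta\binom0v$ is injective by (iii), so $\dim J=m$ and $X$ is well defined. Applying this map to each row, we identify $\K^{3\times m}$ with $J^3$. Write $\iota_k(y)\in J^3$ for the triple with $y$ in position $k$ and zeros in the other positions. Evaluating~\eqref{eq:algorithm} at $A=E_{k1},E_{k2}$ and $B=\binom0v,\binom v0$ gives, for all $y\in J$ and all $k$,
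\begin{equation}\label{eq:table}
 W(S_ky)=W(Z_kXy)=0,\qquad W(Z_ky)=W(S_kXy)=\iota_k(y).
\end{equation}
In particular,
\begin{equation}\label{eq:span}
 \dim H=r-3m,\qquad \K^r=H+\sum_{k=1}^3S_kX(J).
\end{equation}
By (ii) and the definition of $\Phi_t$, we also have
\[
 \Gamma=W(\operatorname{Im}N),\qquad
 \Phi_t(y_1,y_2,y_3)=\sum_{k=1}^3D_k(t)(y_k-tXy_k).
\]

For a subspace $U\subseteq\K^r$, define
\begin{gather*}
 U^+=U+S_2U+S_3U,\qquad U^-=\{y\in U:S_2y\in U,\ S_3y\in U\},\\
 \Rel(U)=\{(y_1,y_2,y_3)\in U^3:y_1+S_2y_2+S_3y_3=0\}.
\end{gather*}
Then
\begin{equation}\label{eq:rel}
 \dim\Rel(U)=3\dim U-\dim U^+.
\end{equation}
Put $F=J^-$. We have $F^+\subseteq J$ by definition and $J^+\subseteq H$ by~\eqref{eq:table}.

\begin{lemma}[Relations and growth]\label{lem:growth}
Let $U,U'\subseteq\K^r$ be subspaces.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item If $U^+\subseteq U'$, then $\dim\Rel(U')\geq3\dim U-\dim U^-$.
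\item If $U\subseteq J$, then $\dim U-\dim U^-\geq\min\{2,\dim U\}$.
\end{enumerate}
\end{lemma}

\begin{remark}
Part \textup{(a)} counts the usual Koszul relations. Part \textup{(b)} is a form of \citet[Lemma~8]{yang}. We prove it by choosing a vector of minimal support, as in \citet[Lemma~3]{tpsr}.
\end{remark}

\begin{proof}
(a) Since $S_2$ and $S_3$ commute, the map
\[
 (y_1,y_2,y_3)\longmapsto(S_2y_3-S_3y_2,\ S_3y_1-y_3,\ y_2-S_2y_1)
\]
sends $U^3$ into $\Rel(U')$. Its kernel is $\{(y,S_2y,S_3y):y\in U^-\}$.

(b) We may assume $U^-\neq\{0\}$. Take a nonzero $y\in U^-$ of minimal support. Any vector of $U^-$ whose support lies in that of $y$ is a multiple of $y$, since otherwise subtracting a multiple of $y$ would give a smaller nonempty support. By Lemma~\ref{lem:normalization}(iii), the vectors $y,S_2y,S_3y$ span a three-dimensional subspace of $U$. Their supports lie in that of $y$, so this subspace meets $U^-$ only in $\K y$. Thus $\dim U\geq\dim U^-+2$.
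\end{proof}

\begin{lemma}[Dimension inequality with the rank-two terms]\label{lem:count}
We have
\[
 5r\geq24m+\dim\Gamma-2\dim F.
\]
\end{lemma}

\begin{remark}
The spaces $J$, $H$, and $F$ already occur in the dimension counts of \citet{yang} and \citet{tpsr}. The additional ingredient here is $\Gamma$.
\end{remark}

\begin{proof}
In $\K^r\times\K^r$, consider the subspace
\[
 \Lambda=(H^+\times H^+)+\{(Z_1w,Z_2w):w\in H\},
\]
and let $\pi(x_1,x_2)=x_2-S_2x_1$. We claim that
\begin{equation}\label{eq:claim}
 \ker\pi\subseteq\Lambda,\qquad H+\operatorname{Im}N\subseteq\pi(\Lambda).
\end{equation}

The kernel of $\pi$ consists of the pairs $(x,S_2x)$ with $x\in\K^r$. For $x\in H$, such a pair lies in $H^+\times H^+$. By~\eqref{eq:span}, it remains to treat $x=S_kXy$ with $y\in J$. Put $w=S_ky\in H$. For $j=1,2$, commutativity and~\eqref{eq:table} give
\[
 S_jx-Z_jw=S_k(S_jXy-Z_jy)\in S_kH\subseteq H^+.
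\]
Hence $(x,S_2x)\in\Lambda$, proving the first inclusion.

For the second, note that $\pi(\Lambda)=H^++S_2H^++NH$. This space contains $H$ and $NH$. For $y\in J$, it also contains
\[
 NS_kXy=S_k(Z_2Xy)-S_2S_k(Z_1Xy),
\]
because $Z_1Xy,Z_2Xy\in H$. By~\eqref{eq:span} it contains $\operatorname{Im}N$, and~\eqref{eq:claim} follows.

Now $\dim\ker\pi=r$, and $\dim(H+\operatorname{Im}N)=\dim H+\dim\Gamma$ because $H=\ker W$. Therefore
\[
 r+\dim H+\dim\Gamma\leq\dim\Lambda\leq2\dim H^++\dim H.
\]
Lemma~\ref{lem:growth}(a) with $U=J$ and $U'=H$ gives $\dim\Rel(H)\geq3m-\dim F$. By~\eqref{eq:span} and~\eqref{eq:rel},
\[
 \dim H^+\leq3r-12m+\dim F.
\]
The last two displays yield $r+\dim\Gamma\leq6r-24m+2\dim F$.
\end{proof}

\begin{lemma}[Relations on $F$]\label{lem:relations}
We have $\Rel(J)\subseteq\Gamma$ and
\[
 \dim\Rel(F)\leq5\bigl(\dim\Gamma-\dim\Rel(J)\bigr).
\]
\end{lemma}

\begin{remark}
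The earlier proofs obtain the slope $24/5$ from the commutativity of the matrices $S_k$ and $Z_k$. This lemma uses a further property: being diagonal, $N$ is injective on its own image.
\end{remark}

\begin{proof}
For $z=(z_1,z_2,z_3)\in\Rel(J)$, put
\[
 \lambda(z)=\sum_{k=1}^3Z_kz_k=\sum_{k=1}^3(Z_k-S_kZ_1)z_k.
\]
If $\alpha_i$ has rank one, then the $i$th diagonal entry of each $Z_k-S_kZ_1$ is zero. Hence $\lambda(z)\in\operatorname{Im}N$ by Lemma~\ref{lem:normalization}(ii). Also $W(\lambda(z))=z$ by~\eqref{eq:table}. This shows that $\Rel(J)\subseteq\Gamma$ and that $\lambda$ is injective. Since $N$ is injective on $\operatorname{Im}N$, the map $N\lambda$ is injective too.

Set $q=\dim\Gamma-\dim\Rel(J)$. The kernel of $\Phi_0$ is $\Rel(J)$, so Lemma~\ref{lem:normalization}(iv) gives
\begin{equation}\label{eq:small}
 \dim\Phi_t(\Gamma)\leq q\qquad\text{for all }t\in\K.
\end{equation}
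We shall place $N\lambda(\Rel(F))$ in a space of dimension at most $5q$.

For $y\in F$, define
\[
 \chi_k(y)=Z_ky+XS_ky,\qquad
 p_{jk}(t)=D_k(t)\chi_j(y)-D_j(t)\chi_k(y).
\]
The triple $\iota_j(S_ky)-\iota_k(S_jy)$ lies in $\Rel(J)$, hence in $\Gamma$. Since
$S_ky-tXS_ky=D_k(t)y-t\chi_k(y)$, its image under $\Phi_t$ is
\[
 D_j(t)\bigl(D_k(t)y-t\chi_k(y)\bigr)-D_k(t)\bigl(D_j(t)y-t\chi_j(y)\bigr)=t\,p_{jk}(t).
\]
Thus $p_{jk}(t)\in\Phi_t(\Gamma)$ whenever $t\neq0$.

Fix distinct nonzero $s,t\in\K$. For each $k\in\{1,2,3\}$, expansion gives
\begin{align*}
 &D_k(s)p_{12}(t)+D_2(t)p_{k1}(s)-D_1(t)p_{k2}(s)\\
 &\qquad=\bigl(D_1(s)D_2(t)-D_2(s)D_1(t)\bigr)\chi_k(y)=(t-s)N\chi_k(y).
\end{align*}
So all vectors $N\chi_k(y)$ with $y\in F$ lie in
\[
 \Sigma=\sum_{k=1}^3D_k(s)\Phi_t(\Gamma)+\sum_{k=1}^2D_k(t)\Phi_s(\Gamma),
\]
and $\dim\Sigma\leq5q$ by~\eqref{eq:small}. Finally, for $z\in\Rel(F)$,
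\[
 \sum_{k=1}^3\chi_k(z_k)=\lambda(z)+X\Bigl(\sum_{k=1}^3S_kz_k\Bigr)=\lambda(z).
\]
Hence $N\lambda$ embeds $\Rel(F)$ in $\Sigma$.
\end{proof}

\section{The main theorem}

\mainthm*

\begin{proof}
\textbf{Normalization.}
An algorithm over $\K$ remains an algorithm over every extension of $\K$, so we may assume that $\K$ is infinite. Take an algorithm of minimal length $r$. None of its forms $\alpha_i$ is zero, and we normalize it by Lemma~\ref{lem:normalization}.

The forms $\alpha_i$ have no common zero other than $A=0$. Hence $r\geq6$, which settles $m=1$. For $m\geq2$ we have $5m\geq(63m+3)/13$, so both assertions hold if $r\geq5m$. From now on, assume
\[
 \delta=5m-r\geq1.
\]

\textbf{Three inequalities.}
Write
\[
 f=\dim F,\qquad g=\dim F^-,\qquad d=f-g,\qquad q=\dim\Gamma-\dim\Rel(J).
\]
Lemma~\ref{lem:relations} shows that $q\geq0$, and Lemma~\ref{lem:count} reads
\begin{equation}\label{eq:base}
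 \dim\Rel(J)+q\leq m-5\delta+2f.
\end{equation}
We bound $\dim\Rel(J)$ from below in two ways. Lemma~\ref{lem:growth}(a) with $U=F$ and $U'=J$ gives $\dim\Rel(J)\geq2f+d$. With~\eqref{eq:base}, this yields
\begin{equation}\label{eq:one}
 q+d\leq m-5\delta.
\end{equation}
Since $J^+\subseteq H$, equation~\eqref{eq:rel} gives $\dim\Rel(J)\geq6m-r=m+\delta$. With~\eqref{eq:base}, this yields
\begin{equation}\label{eq:two}
 6\delta+q\leq2f.
\end{equation}
Next apply both parts of Lemma~\ref{lem:growth} with $U=F^-$ and $U'=F$. Together with Lemma~\ref{lem:relations}, they give
\begin{equation}\label{eq:three}
 2g+\min\{2,g\}\leq\dim\Rel(F)\leq5q.
\end{equation}

\textbf{The general bound.}
Using~\eqref{eq:two}, \eqref{eq:three}, and~\eqref{eq:one} in turn, we obtain
\begin{align*}
 6\delta&\leq2d+2g-q\\
 &\leq2d+4q-\min\{2,g\}\\
 &\leq4(m-5\delta)-2d-\min\{2,g\}.
\end{align*}
By~\eqref{eq:two} we have $f\geq3$, so $d\geq2$ by Lemma~\ref{lem:growth}(b). If $g=0$, then $d=f\geq3$. In every case $2d+\min\{2,g\}\geq5$, and thus $26\delta\leq4m-5$. Parity improves this to $13\delta\leq2m-3$. Consequently,
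\[
 13r=65m-13\delta\geq63m+3.
\]

\textbf{The case $m=8$.}
Here~\eqref{eq:one} gives $q+d\leq3$. Since $F^+\subseteq J$ and $f\geq3$, equations~\eqref{eq:rel} and~\eqref{eq:three} give $5q\geq3f-8\geq1$. As $d\geq2$, we must have $q=1$ and $d=2$. Then~\eqref{eq:two} forces $f\geq4$, so $g\geq2$, and~\eqref{eq:three} gives $6\leq5$. Hence $\delta\geq1$ is impossible for $m=8$.
\end{proof}

\section{An algorithm of length 69}

In this section all indices are read modulo $3$. For $A\in\K^{3\times2}$, $B\in\K^{2\times m}$, and column vectors $u\in\K^3$ and $\mu\in\K^m$, put
\begin{align*}
 a_1(u)&=(u^\top A)_1,& a_2(u)&=(u^\top A)_2,& a_3(u)&=-a_1(u)-a_2(u),\\
 b_1(\mu)&=-(B\mu)_2,& b_2(\mu)&=(B\mu)_1,& b_3(\mu)&=-b_1(\mu)-b_2(\mu).
\end{align*}
For each index $c$, we have
\begin{equation}\label{eq:pair}
 u^\top AB\mu=a_{c+1}(u)b_{c+2}(\mu)-a_{c+2}(u)b_{c+1}(\mu).
\end{equation}
We call the two products on the right the \emph{products of color $c$} for $(u,\mu)$.

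\begin{lemma}[Three pairs and one extra product]\label{lem:triangle}
If $u_1+u_2+u_3=0$ and $\mu_1+\mu_2+\mu_3=0$, then
\begin{align*}
 -u_1^\top AB\mu_3={}&\bigl(a_2(u_1)-a_1(u_2)\bigr)\bigl(b_2(\mu_1)-b_1(\mu_2)\bigr)\\
 &+a_2(u_1)b_3(\mu_1)+a_1(u_2)b_3(\mu_2)+a_1(u_3)b_2(\mu_3).
\end{align*}
The last three terms are products of color $c$ for $(u_c,\mu_c)$, with $c=1,2,3$.
\end{lemma}

\begin{remark}
Together with~\eqref{eq:pair}, this identity is a form of the algorithm of \citet{strassen}. Sharing pairs of products between several copies of that algorithm is the idea of \citet{hk}. Below we organize the sharing along a Pappus configuration.
\end{remark}

\begin{proof}
Substitute $a_1(u_3)=-a_1(u_1)-a_1(u_2)$ and $b_3=-b_1-b_2$ on the right. The coefficients of $a_1(u_1)$, $a_2(u_1)$, and $a_1(u_2)$ become $-b_2(\mu_3)$, $b_1(\mu_3)$, and $0$. Now use~\eqref{eq:pair} with $c=3$.
\end{proof}

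\upperthm*

\begin{proof}
\textbf{Nine points and nine lines.}
Choose $\theta\in\K\setminus\{0,1,-1\}$. The \emph{points} are the nine pairs $p=(i,j)$ of indices. The point $(i,j)$ has color $i-j$ and carries the vector
\[
 u_p=\begin{cases}e_i-\theta e_j,&i\neq j,\\ e_{i+1}-e_{i+2},&i=j.\end{cases}
\]
The nine \emph{lines} $\ell$ and their normal vectors $n_\ell$ are
\begin{align*}
 P_i&=\{(i,1),(i,2),(i,3)\},& n_{P_i}&=\theta e_i+e_{i+1}+e_{i+2},\\
 Q_j&=\{(1,j),(2,j),(3,j)\},& n_{Q_j}&=e_j+\theta e_{j+1}+\theta e_{j+2},\\
 T_k&=\{(i,j):i+j+k=0\},& n_{T_k}&=e_k.
\end{align*}
Each point lies on one line of each kind, and each line has one point of each color. Direct substitution gives $u_p^\top n_\ell=0$ for $p\in\ell$.

The three vectors $u_p$ on a line are pairwise independent. On $P_i$ and $Q_j$ they have distinct supports. On $T_k$, deleting the zero coordinate leaves $(1,-1)$, $(1,-\theta)$, and $(-\theta,1)$, and $\theta\neq\pm1$. The same condition on $\theta$ shows that $n_{P_i}$ and $n_{Q_j}$ are independent for all $i,j$.

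\textbf{Construction of the column space.}
Let $\phi_1,\phi_2,\phi_3$ be the linear forms $\xi_1$, $\xi_2$, and $-\xi_1-\xi_2$ on $\K^2$. Up to a scalar, their only linear relation is $\phi_1+\phi_2+\phi_3=0$. Put
\[
 Y_{P_i}=Y_{Q_j}=\K^2,\qquad Y_{T_k}=\K^2/\ker\phi_k,
\]
so that $\sum_\ell\dim Y_\ell=15$. Take one copy of $Y_\ell$ for each incidence $p\in\ell$, and form the direct sum, of dimension $45$. Write $\mu_{p\ell}(\xi)$ for the image of $\xi\in\K^2$ in the copy indexed by $(p,\ell)$. Let $M$ be the quotient of this direct sum by the relations
\begin{equation}\label{eq:glue}
 \sum_{\ell\ni p}\mu_{p\ell}(\xi)=0\quad\text{for every }p,\qquad
 \sum_{p\in\ell}\mu_{p\ell}(\xi)=0\quad\text{for every }\ell,
\end{equation}
where $\xi$ ranges over $\K^2$. We keep the notation $\mu_{p\ell}(\xi)$ in $M$.

The relations are the image of a linear map from $(\K^2)^9\oplus\bigoplus_\ell Y_\ell$, a space of dimension $33$. For each $\xi$, the sum of all point relations equals the sum of all line relations. This map therefore has a kernel of dimension at least two, and
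\[
 m:=\dim M\geq45-31=14.
\]
Identify $M$ with $\K^m$. It suffices to compute $\MM{3,2,m}$ with at most $69$ products.

\textbf{The products.}
For a point $p$, let $M_p\subseteq M$ be the span of all $\mu_{p\ell}(\xi)$ with $\ell\ni p$. The relations at $p$ give $\dim M_p\leq(2+2+1)-2=3$. For each $\mu$ in a basis of $M_p$, take the two products for $(u_p,\mu)$ whose color is that of $p$. This uses at most $9\cdot3\cdot2=54$ products.

For a line $\ell$, let $p_c$ be its point of color $c$. Choose nonzero multiples $u_c$ of $u_{p_c}$ with $u_1+u_2+u_3=0$. For each $\xi$ in a basis of $Y_\ell$, put $\mu_c=\mu_{p_c\ell}(\xi)$. These three vectors sum to zero by~\eqref{eq:glue}. Take the first product on the right in Lemma~\ref{lem:triangle}. This uses $15$ further products, for a total of at most $69$.

\textbf{Recovery of the output.}
Associate with $u\otimes\mu\in\K^3\otimes M$ the bilinear form $u^\top AB\mu$, and extend linearly. Let $\mathcal V$ be the space of tensors whose forms are linear combinations of the chosen products. We must show that $\mathcal V=\K^3\otimes M$.

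For each $\ell$ and $\xi$ as above, equation~\eqref{eq:pair} and Lemma~\ref{lem:triangle} give
\[
 u_1\otimes\mu_1,\quad u_2\otimes\mu_2,\quad u_3\otimes\mu_3,\quad u_1\otimes\mu_3\ \in\ \mathcal V.
\]
Since $u_2\otimes\mu_2=(u_1+u_3)\otimes(\mu_1+\mu_3)$, we also have $u_3\otimes\mu_1\in\mathcal V$. The vectors $u_1,u_3$ span the plane $n_\ell^\perp$. Thus
\begin{equation}\label{eq:planes}
 n_\ell^\perp\otimes\mu_{p\ell}(\xi)\subseteq\mathcal V
 \qquad\text{for all }p\in\ell\text{ and }\xi\in\K^2.
\end{equation}

Consider a linear functional that vanishes on $\mathcal V$. Write it as $u\otimes\mu\mapsto u^\top\gamma(\mu)$, with $\gamma:M\to\K^3$ linear. By~\eqref{eq:planes}, there are linear forms $g_{p\ell}$ on $\K^2$ such that
\[
 \gamma(\mu_{p\ell}(\xi))=g_{p\ell}(\xi)\,n_\ell.
\]
The relation~\eqref{eq:glue} at a point $p=(i,j)\in T_k$ gives
\begin{equation}\label{eq:point}
 g_{pP_i}(\xi)\,n_{P_i}+g_{pQ_j}(\xi)\,n_{Q_j}+g_{pT_k}(\xi)\,e_k=0.
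\end{equation}
The last term vanishes for $\xi\in\ker\phi_k$. Since $n_{P_i}$ and $n_{Q_j}$ are independent, both $g_{pP_i}$ and $g_{pQ_j}$ are multiples of $\phi_k$.

The three points of $P_i$ lie on three different lines $T_k$, and $\sum_{p\in P_i}g_{pP_i}=0$ by~\eqref{eq:glue}. The three multipliers along $P_i$ must therefore agree. The same holds along $Q_j$. Hence there are scalars $x_i,y_j$ such that
\[
 g_{pP_i}=x_i\phi_k,\qquad g_{pQ_j}=-y_j\phi_k\qquad\text{for }p=(i,j)\in T_k.
\]
Now~\eqref{eq:point} gives $x_in_{P_i}-y_jn_{Q_j}\in\K e_k$. If $i\neq j$, then $k\neq j$, and coordinate $j$ gives $x_i=y_j$. These six equations force all the $x_i$ and $y_j$ to be equal. If $i=j$, then $k=i$, and coordinate $i+1$ gives $x_i=\theta y_i$. Since $\theta\neq1$, the common value is zero.

Thus all $g_{pP_i}$ and $g_{pQ_j}$ vanish, and by~\eqref{eq:point} so do all $g_{pT_k}$. The vectors $\mu_{p\ell}(\xi)$ span $M$, so $\gamma=0$. Therefore $\mathcal V=\K^3\otimes M$, and every entry of $AB$ is a linear combination of the chosen products.
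\end{proof}

\end{document}
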